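# An Elementary Proof of the Identifiability of Sparse Vectors from 2s+1 Noiseless Modulo Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prasanna, Sriram and Murthy proved that 2s+1 noiseless linear measurements, known only modulo 1, can determine every s-sparse real vector of length N ≥ 2s+1, and that fewer cannot. Their sufficiency proof shows that the unsuitable matrices form a set of measure zero. We give a shorter proof by writing down a suitable matrix. Its first 2s rows form an integer Vandermonde matrix, and force the difference of two s-sparse vectors with equal measurements to be rational. Its last row consists of logarithms of primes, and forces this difference to be zero. We also reprove the lower bound, and show by a dimension count that a matrix with 2s+1 rows and independent, continuously distributed entries works with probability one. The results concern exact identifiability, not robustness or efficient recovery.**

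***Index Terms*—Modulo compressed sensing, identifiability, deterministic measurement matrices.**

## I. Introduction

A self-reset analog to digital converter avoids saturation by recording its input modulo a fixed threshold. The number of wrap-arounds is lost, and has to be inferred from the structure of the signal. The unlimited sampling framework [1] does this for band-limited signals. In modulo compressed sensing (modulo-CS), the structure is sparsity, and recovery algorithms for this setting were given in [2], [3].

Prasanna, Sriram and Murthy [4] found the exact number of noiseless modulo measurements needed to identify all $s$-sparse vectors: it is $2s+1$. Their sufficiency proof [4, Theorem 1] attaches a determinant to each integer vector and each set of $2s$ columns. It then uses the fact that a nonzero polynomial vanishes only on a Lebesgue null set, and takes a countable union. This argument produces no specific matrix, and we know of no other proof in the literature. Later work has treated identifiability for the discrete Fourier matrix [5], and stable recovery of bounded signals from a larger number of random measurements [6].

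The construction closest to ours is that of Guo and Xia [7]. They append one rational mixing row to the $d\times d$ identity matrix, and recover all vectors in a prescribed bounded box from $d+1$ modulo measurements. We use the same division into a basic block and one extra row, but for sparse vectors with unknown support and unbounded entries. Our two ingredients are classical. Vandermonde matrices attain the bound of $2s$ measurements in standard compressed sensing [8, Theorem 2.14]. Linear independence over the rationals identifies integer vectors (see [9, Section 2]), and obtaining it from primes is the idea behind Gödel numbering. The observation of this paper is that the modulo operation links the two: with an integer Vandermonde block, *every ambiguity is rational*, even though the signals are real.

For noiseless measurements and $N\ge 2s+1$, our contributions are as follows:

1) We prove the sufficiency theorem of [4] with an explicit matrix (Theorem 1). The proof needs only the invertibility of a Vandermonde matrix and unique prime factorization. It involves no measure theory and no union over integer vectors.
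2) We prove the companion statement of [4], that independent entries with continuous distributions work almost surely (Theorem 2). This proof keeps the countable union of [4], but needs neither determinants nor the theorem on zero sets of polynomials.

The two proofs are independent, and either one gives [4, Theorem 1]. We also reprove the uniqueness criterion and the lower bound of [4], so no result of that paper is assumed.

*Notation:* We write $[N]=\{1,\dots,N\}$. The number of nonzero entries of $\boldsymbol{x}$ is $\|\boldsymbol{x}\|_0$, and $\boldsymbol{x}$ is $s$-sparse if $\|\boldsymbol{x}\|_0\le s$. For $\mathcal{S}\subset[N]$, $\boldsymbol{x}_{\mathcal S}$ and $\boldsymbol{A}_{\mathcal S}$ retain the entries of $\boldsymbol{x}$ and the columns of $\boldsymbol{A}$ indexed by $\mathcal S$. The fractional part $[\![t]\!]=t-\lfloor t\rfloor$ is applied to vectors entrywise.

## II. Modulo Compressed Sensing

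Throughout, $s\ge1$ and $N\ge 2s+1$. An $s$-sparse vector $\boldsymbol{x}\in\mathbb{R}^N$ is observed through a matrix $\boldsymbol{A}\in\mathbb{R}^{m\times N}$ as

$$\boldsymbol{z}=[\![\boldsymbol{A}\boldsymbol{x}]\!]. \tag{1}$$

As in [4], the decoder looks for the sparsest vector consistent with $\boldsymbol{z}$:

$$\min_{\boldsymbol{w}\in\mathbb{R}^N}\ \|\boldsymbol{w}\|_0\quad\text{subject to}\quad \boldsymbol{A}\boldsymbol{w}-\boldsymbol{z}\in\mathbb{Z}^m. \tag{P$_0$}$$

We say that $\boldsymbol{A}$ *identifies $s$-sparse vectors* if every $s$-sparse $\boldsymbol{x}$ is the unique solution of (P$_0$) for its own measurements (1). An *alias* of $\boldsymbol{A}$ is a vector $\boldsymbol{u}\in\mathbb{R}^N$ such that

$$\boldsymbol{u}\neq\boldsymbol{0},\qquad \|\boldsymbol{u}\|_0\le 2s,\qquad \boldsymbol{A}\boldsymbol{u}\in\mathbb{Z}^m. \tag{2}$$

## III. Identifiability

We begin with the criterion and the lower bound, both due to [4].

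**Lemma 1** (Uniqueness criterion)**.** *A matrix $\boldsymbol{A}$ identifies $s$-sparse vectors if and only if it has no alias.*

*Proof.* An $s$-sparse $\boldsymbol{x}$ is feasible for its own problem (P$_0$), so any minimizer $\boldsymbol{w}$ is $s$-sparse. If $\boldsymbol{w}\ne\boldsymbol{x}$, then $\boldsymbol{x}-\boldsymbol{w}$ is an alias. Conversely, splitting the support of an alias writes it as the difference of two distinct $s$-sparse vectors. These have equal measurements, so they cannot both be the unique solution. $\square$

**Corollary 1** (Necessity)**.** *No matrix with $m\le 2s$ rows identifies $s$-sparse vectors.*

*Proof.* If the first $2s$ columns are linearly dependent, the coefficients of a dependence give an alias. Otherwise $m=2s$ and these columns span $\mathbb{R}^m$. The coefficients that express $(1,0,\dots,0)^T$ in terms of them then give an alias. $\square$

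The main result is that one more row is enough.

**Theorem 1** (Sufficiency)**.** *Let $s\ge1$ and $N\ge 2s+1$, and let $p_1,\dots,p_N$ be the first $N$ odd primes. For the $(2s+1)\times N$ matrix*

$$\boldsymbol{A}=\begin{bmatrix}
1&1&1&\cdots&1\\
1&2&3&\cdots&N\\
\vdots&\vdots&\vdots&&\vdots\\
1&2^{2s-1}&3^{2s-1}&\cdots&N^{2s-1}\\
\log_2 3&\log_2 5&\log_2 7&\cdots&\log_2 p_N
\end{bmatrix}, \tag{3}$$

*every $s$-sparse $\boldsymbol{x}\in\mathbb{R}^N$ is the unique solution of* (P$_0$) *with $\boldsymbol{z}=[\![\boldsymbol{A}\boldsymbol{x}]\!]$.*

*Proof.* Suppose that $\boldsymbol{u}$ is an alias, with support inside a set $\mathcal S$ of size $2s$. Let $\boldsymbol{B}$ consist of the first $2s$ rows of $\boldsymbol{A}$.

The square integer matrix $\boldsymbol{B}_{\mathcal S}$ is invertible, because a nonzero polynomial of degree below $2s$ cannot vanish at all $2s$ points of $\mathcal S$. Since $\boldsymbol{B}_{\mathcal S}\boldsymbol{u}_{\mathcal S}$ is an integer vector, $\boldsymbol{u}$ is rational. Clearing denominators preserves (2), so we may take $\boldsymbol{u}\in\mathbb{Z}^N$.

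The last row says that $\sum_j u_j\log_2p_j$ is an integer $k$, that is,

$$p_1^{u_1}p_2^{u_2}\cdots p_N^{u_N}=2^k.$$

The $p_j$ are distinct odd primes, so unique factorization gives $\boldsymbol{u}=\boldsymbol{0}$, a contradiction. Hence $\boldsymbol{A}$ has no alias, and Lemma 1 applies. $\square$

*Remark 1:* Only one row of (3) is not integral. This cannot be improved: if $\boldsymbol{A}$ is an integer matrix, then $(1,0,\dots,0)^T$ is an alias (compare [4, Remark 2]).

*Remark 2:* The dense case [4, Remark 3] follows in the same way. Replace $\boldsymbol{B}$ by the $N\times N$ identity matrix. Then $\boldsymbol{A}\boldsymbol{u}\in\mathbb{Z}^{N+1}$ gives $\boldsymbol{u}\in\mathbb{Z}^N$ directly, and the last row gives $\boldsymbol{u}=\boldsymbol{0}$. Thus $N+1$ modulo measurements determine every vector in $\mathbb{R}^N$.

## IV. Random Measurement Matrices

We now turn to the statement on random matrices in [4, Remark 1]. Call a distribution on $\mathbb{R}$ *continuous* if every single point has probability zero; it need not have a density. The proof exposes one column after fixing the others, which is a standard device for random matrices.

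**Theorem 2** (Almost sure sufficiency)**.** *Let $s\ge 1$ and $m,N\ge 2s+1$. If the entries of $\boldsymbol{A}\in\mathbb{R}^{m\times N}$ are independent and each has a continuous distribution, then $\boldsymbol{A}$ identifies $s$-sparse vectors with probability one.*

*Proof.* Let $\boldsymbol{c}_1,\dots,\boldsymbol{c}_N$ be the columns of $\boldsymbol{A}$. If $\boldsymbol{u}$ is an alias and $u_j\neq0$, then solving $\boldsymbol{A}\boldsymbol{u}=\boldsymbol{v}$ for $\boldsymbol{c}_j$ gives

$$\boldsymbol{c}_j\in\operatorname{span}\big(\{\boldsymbol{v}\}\cup\{\boldsymbol{c}_l: l\in\mathcal T\}\big) \tag{4}$$

for some $\boldsymbol{v}\in\mathbb{Z}^m$ and some $\mathcal T\subset[N]\setminus\{j\}$ with $|\mathcal T|\le 2s-1$. There are countably many triples $(j,\mathcal T,\boldsymbol{v})$. By Lemma 1, it suffices to show that (4) has probability zero for each of them.

Fix all columns except $\boldsymbol{c}_j$. The span in (4) is then a fixed subspace of dimension at most $2s<m$, so it is orthogonal to a vector $\boldsymbol{h}$ with some $h_i\neq0$. Fix also all entries of $\boldsymbol{c}_j$ except $A_{ij}$. The equation $\langle\boldsymbol{h},\boldsymbol{c}_j\rangle=0$ now allows just one value of $A_{ij}$. By independence and continuity, this value has probability zero. $\square$

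*Remark 3:* Gaussian entries have a positive joint density. Theorem 2 therefore shows that the $(2s+1)\times N$ matrices that fail form a Lebesgue null set, which is the conclusion reached in the proof of [4, Theorem 1]. The case $\boldsymbol{v}=\boldsymbol{0}$, where the determinant used in [4] vanishes identically, needs no separate treatment here.

## V. Conclusions

For $N\ge2s+1$, we gave a self-contained proof that $2s+1$ is the least number of noiseless modulo measurements that can identify all $s$-sparse vectors in $\mathbb{R}^N$. Sufficiency takes two steps: $2s$ integer rows make any alias rational, and one row of logarithms rules out rational aliases. A separate dimension count covers matrices with independent, continuously distributed entries.

Like the theorem it reproves, this result assumes exact real arithmetic. We make no claim about noise, finite precision, or the $\ell_1$ relaxation also studied in [4]. Finding explicit matrices with few rows that allow stable and efficient recovery of bounded sparse signals is a natural next problem.
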